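# A Sharp Sample Threshold for Volume Correlation Detection in Clutter that Reacts to the Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** The volume correlation detector of Shi, Zhang and Wang finds a target from a known $d_2$-dimensional subspace in clutter from an unknown $d_1$-dimensional subspace. Without noise it needs $d_1+1$ generic samples, however strong the clutter is. We determine how far this guarantee extends when the clutter may react to the past with a delay of $D\ge1$ samples. The target and the noise are white Gaussian, the dimensions are fixed, and the two subspaces have volume correlation at least $\tau\in(0,1)$. Without noise, $d_1+1$ samples still suffice. With noise, they suffice for all clutter powers at some finite signal-to-noise ratio if and only if $d_1<d_2+D$. Otherwise, at a fixed signal-to-noise ratio $\rho$ and a clutter-to-noise ratio $\kappa\to\infty$, the minimax number of samples is

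$$(1+o(1))\,\frac{(d_1-d_2)\log\kappa}{\log(1+\rho\,\tau^{2/d_2})}.$$

This formula is for clutter that hears both the past target and the past noise. If it hears only the target, the number has order $\log\kappa/\log\log\kappa$. The upper bounds are attained by one sequential volume detector, which knows only the target subspace, $\tau$ and the noise level.

## I. Introduction

Echoes and repeater jammers produce clutter that depends on the signal to be detected. This leads to the following version of blind subspace detection.

**Problem 1.** Let $H_S\subset\mathbb R^n$ be a known subspace of dimension $d_2$, and let $H_C$ be an unknown subspace of dimension $d_1$. How many samples are needed to decide between

$$\mathcal H_0:\ y_t=c_t+w_t\qquad\text{and}\qquad \mathcal H_1:\ y_t=s_t+c_t+w_t,$$

where $s_t\in H_S$, $w_t$ is noise, and $c_t\in H_C$ may depend on everything that happened up to time $t-D$?

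When $H_C$ is known, the matched subspace detector [2] projects the clutter away, and its origin does not matter. For unknown $H_C$, Shi, Zhang and Wang [1] proposed to track the volume correlation between $H_S$ and the sample subspace. They showed that for generic noiseless samples the target makes this volume vanish at sample $d_1+1$, which they call the breakpoint. Their noisy analysis uses eigenvector asymptotics for independent samples. Later detectors for unknown low-rank interference, such as [3], also model the interference as unrelated to the target. At the other extreme, a coherent copy of the target, with $D=0$, is a classical cause of signal cancellation [4]. Delayed adversaries have also been studied in channel coding [5].

The closest mathematical work concerns regression on adaptively chosen regressors. The amount of fresh noise that such regressors can fit is controlled by a log-determinant [6], [7], and this term cannot be removed in general [6], [8]. Chen, Qian, Rakhlin and Zhivotovskiy [9] recently settled the scale-free question for a bounded scalar response. One regressor of unrestricted scale can fit only $O(\log m)$ of the energy of $m$ random signs, whereas two can fit a linear amount. The case $d_2=D=1$ of our dichotomy is a testing counterpart of their result. These works do not give a sample threshold for Problem 1. There the regressors are seen only through noise, the response is a vector, and a lower bound has to defeat every test.

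In this paper we show that the breakpoint survives reactive clutter in the noiseless case. In Gaussian noise, it survives at high SNR and for all clutter powers exactly when $d_1<d_2+D$. In the remaining case we find the number of samples, including its leading constant when the clutter also hears the past noise. That constant involves $d_1-d_2$, although the usual log-determinant counts all $d_1$ regressors, and it involves the volume correlation itself.

The lower bound borrows the feedback mechanism of Schalkwijk and Kailath [10], in the unstable-filter form of Elia [11], together with the geometric mean decomposition [12]. The upper bound uses a standard exponential martingale, in the spirit of [7]. It is applied after $d_2$ clutter directions have been eliminated.

Section II fixes the model. Sections III and IV treat the noiseless and noisy cases, and the proofs are in the appendices.

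## II. Preliminary Background

### A. Volume correlation

Throughout, $n\ge d_1+d_2$, logarithms are natural, and

$$p=d_2,\qquad k=d_1-d_2 .$$

Let $Q\in\mathbb R^{n\times p}$ be an orthonormal basis of $H_S$. The volume correlation of $H_S$ with a subspace $H$ is the product of the sines of their principal angles [1]. Equivalently,

$$\operatorname{corr}(H_S,H)=\det(Q^TP_H^\perp Q)^{1/2}=\max\{|\det(U^TQ)|:\ U\in\mathbb R^{n\times p},\ U^TU=I,\ U\perp H\}. \tag{1}$$

A maximum over the empty set is taken to be $0$.

### B. Reactive clutter

Let $s_t=\sqrt\rho\,Qg_t$. The vectors $g_t\sim\mathcal N(0,I_p)$, the noise $w_t\sim\mathcal N(0,I_n)$ and a random seed $\omega$ are all independent. Let $\mathcal F_t$ be generated by $\omega$ and $(g_i,w_i)_{i\le t}$, and by $\omega$ alone for $t\le0$.

**Definition 1.** Fix an integer $D\ge1$, a power $\kappa\ge1$ and $\tau\in(0,1)$. A *reactive clutter* consists of

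- a $d_1$-dimensional subspace $H_C$, determined by $\omega$, with $\operatorname{corr}(H_S,H_C)\ge\tau$;
- $\mathcal F_{t-D}$-measurable vectors $c_t\in H_C$ with $\|c_t\|^2\le\kappa$.

It is a *repeater* if it depends only on $\omega$ and $(g_t)$ under $\mathcal H_1$, and only on $\omega$ under $\mathcal H_0$.

The *total error* of a test is its worst false alarm probability plus its worst miss probability. Let $\mathcal R_m$ be the least total error with $m$ samples over reactive clutter, and let $\mathcal R_m^{\rm rep}\le\mathcal R_m$ be the same quantity over repeaters. Both are nonincreasing in $m$.

We fix $\delta\in(0,1/2)$ and $\rho_0>0$, and assume $\rho\ge\rho_0$. The letter $K$ denotes constants that depend only on $n,\tau,\delta,\rho_0$ and may change from line to line. For matrices, $\|\cdot\|$ is the operator norm and $Y^{(t)}=[y_1,\dots,y_t]$.

### C. Standard facts

**(F1)** [13] Let $W$ be an $n\times t$ standard Gaussian matrix and $x\ge0$. Each of the bounds $\|W\|\le\sqrt t+\sqrt n+x$ and $\min_{\|u\|=1}\|u^TW\|\ge\sqrt t-\sqrt n-x$ holds with probability at least $1-e^{-x^2/2}$.

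**(F2)** The total variation distance between $\mathcal N(u,\sigma^2I)$ and $\mathcal N(0,\sigma^2I)$ is at most $\|u\|/\sigma$.

**(F3)** [12] For any $N$ positive numbers, there is a real upper triangular $N\times N$ matrix that has them as singular values and whose diagonal entries all equal their geometric mean.

## III. The Breakpoint in a Noiseless Environment

### A. Causality is enough

The genericity assumption of [1] can be replaced by causality.

**Theorem 1.** Let $w_t=0$ and $m\ge d_1+1$. For every reactive clutter, $\operatorname{corr}(H_S,\operatorname{span}Y^{(m)})$ is at least $\tau$ under $\mathcal H_0$, and is almost surely $0$ under $\mathcal H_1$.

### B. An example

Theorem 1 is fragile. Let $H_S$ be the first axis of $\mathbb R^3$ and $H_C$ the plane of the other two. Take $\rho=1$, a large number $B$, and

$$y_t=(g_t,\ e_t,\ B^t),\qquad e_t=-\sum_{i<t}B^{t-i}g_i .$$

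The clutter consists of an *echo* $e_t$, which has delay one, and a deterministic *ramp* $B^t$. Put $\psi=\sum_{i\le m}B^{-i}g_i$. Then

$$g_t-e_t-\psi B^t=-\sum_{t<i\le m}B^{t-i}g_i=O(1/B).$$

All $m$ samples are therefore within $O(1/B)$ of the plane $\{x_1=x_2+\psi x_3\}$, which makes an angle of about $45^\circ$ with the target. Once noise covers this discrepancy, the data look like pure clutter from that plane. The target waveform has been stored in the digits of the slope $\psi$.

## IV. The Breakpoint in a Noisy Environment

### A. Main Idea

The example suggests a count. The echo occupies $d_2$ clutter dimensions, which leaves $k$ for ramps. Each hidden sample multiplies the squared volume of the ramps by a fixed factor, and the power limit caps that squared volume at about $\kappa^k$.

The factor is one plus the SNR that remains after the apparent clutter subspace is nulled. It is smallest when all principal angles are equal, and it is then $1+\rho\tau^{2/d_2}$. Finally, $D$ consecutive samples need $D$ different ramps, which requires $D\le k$.

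### B. The proposed detector

We replace exact orthogonality in (1) by orthogonality up to the noise level.

- **Initial Step:** Set $r_t=\sqrt t+\sqrt n+\sqrt{2\log(4t^2/\delta)}$ and $m=1$.
- **Step 1:** Receive $y_m$ and compute
$$T_m=\max\{|\det(U^TQ)|:\ U\in\mathbb R^{n\times p},\ U^TU=I,\ \|U^TY^{(t)}\|\le r_t\text{ for all }t\le m\}. \tag{2}$$
- **Step 2:** If $T_m<\tau$, declare a target. Otherwise increase $m$ and return to Step 1. If no target has been declared when the samples run out, accept $\mathcal H_0$.

*Remark 1.* With $r_t=0$, (2) is the noiseless statistic of [1]. It remains nonincreasing in $m$ in the presence of noise. It does not use $d_1$, $\rho$, $\kappa$ or $D$. The maximization is not convex, and we make no claim about its cost.

### C. Theoretical properties

**Theorem 2 (when the breakpoint survives).**

(a) Suppose $d_1<d_2+D$. If $\rho\ge K$, the detector with $m=d_1+1$ has total error at most $\delta$ for every $\kappa$. One sample fewer is not enough, since $\mathcal R^{\rm rep}_{d_1}\to1$ as $\kappa\to\infty$.

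(b) Suppose $d_1\ge d_2+D$. For every fixed $\rho$ and $m$, $\mathcal R_m^{\rm rep}\to1$ as $\kappa\to\infty$.

For the quantitative statements let $N=m-d_2\ge1$, and for $k\ge1$ let

$$\gamma=\log(1+\rho\tau^{2/d_2}),\qquad \nu=\begin{cases}\max(1,N/k),&D=1,\\ \lceil N/k\rceil,&D\ge2.\end{cases}$$

**Theorem 3 (reactive clutter).** Let $k\ge1$.

(a) The detector has total error at most $\delta$ if $\;N\gamma\ge k\log\kappa+K\sqrt{m\log m}$.

(b) If $D\le k$, then $\mathcal R_m\ge1-\delta$ whenever $\;\nu\gamma\le\log\kappa-4\log m-K$.

**Theorem 4 (repeaters).** Let $k\ge1$.

(a) Over repeaters, the detector has total error at most $\delta$ if $\;N\log\big(\rho\sqrt{m/\log m}\,/K\big)\ge k\log\kappa$.

(b) If $D\le k$, then $\mathcal R_m^{\rm rep}\ge1-\delta$ whenever $\;\nu\log(K\rho m)\le\log\kappa$.

Let $m^*$ and $m^*_{\rm rep}$ be the least $m$ with $\mathcal R_m\le\delta$ and $\mathcal R_m^{\rm rep}\le\delta$, respectively.

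**Corollary 1.** Let $1\le D\le k$.

(i) For fixed $\rho$ and $\kappa\to\infty$,

$$m^*=\frac{(d_1-d_2)\log\kappa}{\log(1+\rho\tau^{2/d_2})}+O\big(\sqrt{\log\kappa\,\log\log\kappa}\big),$$

$$(1-o(1))\frac{k\log\kappa}{\log\log\kappa}\le m^*_{\rm rep}\le(2+o(1))\frac{k\log\kappa}{\log\log\kappa}.$$

(ii) Let $D=1$ and $\kappa=\rho^\alpha$, where $\alpha>1$ and $k\alpha$ is not an integer. For all large $\rho$,

$$m^*=m^*_{\rm rep}=d_2+\lceil(d_1-d_2)\alpha\rceil .$$

Part (ii) is the exact noisy breakpoint. It equals $d_1+1$ for $\alpha$ just above $1$, and it grows linearly with the clutter power in decibels. For the dimensions $d_1=40$, $d_2=10$ simulated in [1], Theorem 2 says that a strong enough repeater with a delay of 30 samples defeats every detector, while a delay of 31 is harmless at high SNR.

## V. Conclusion

Against reactive clutter, the noiseless guarantee of [1] holds unchanged. In noise, a guarantee free of the clutter power is possible exactly when $d_1<d_2+D$. Otherwise the required number of samples grows with that power, and a volume detector attains the optimal rate.

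Two gaps remain when $D\le k$. For repeaters at fixed SNR, our leading constants differ by a factor of two. For $D\ge2$, the rounding in $\nu$ leaves the high-SNR breakpoint undetermined by up to $k-1$ samples. We have also not optimized the dependence of the constants on $n$.

## Appendix A. Proof of Theorem 1

Under $\mathcal H_0$ we have $\operatorname{span}Y^{(m)}\subset H_C$, and (1) gives the claim.

Under $\mathcal H_1$, some $t\le d_1+1$ satisfies $c_t\in\operatorname{span}(c_1,\dots,c_{t-1})$. For each fixed $t$, this event is $\mathcal F_{t-1}$-measurable. On it we can write $c_t=\sum_{i<t}\alpha_ic_i$ with $\mathcal F_{t-1}$-measurable coefficients. Then

$$y_t-\sum_{i<t}\alpha_iy_i=\sqrt\rho\,Q\Big(g_t-\sum_{i<t}\alpha_ig_i\Big).$$

The right side is almost surely nonzero, because $g_t$ is independent of $\mathcal F_{t-1}$. So the sample span meets $H_S$ nontrivially, and the volume correlation is zero. ∎

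## Appendix B. Proof of the Lower Bounds

Here $1\le D\le k$. It suffices to exhibit one clutter under each hypothesis such that the two laws of $Y^{(m)}$ are within $\delta$ in total variation.

### A. The ramps

**Lemma 1.** For every $a>1$ there are $Z\in\mathbb R^{k\times N}$ and $M=I+\Delta\in\mathbb R^{N\times N}$ such that $\Delta_{it}=0$ unless $i\le t-D$, and

$$aM^TM=I+Z^TZ,\qquad a\|\Delta\|_F^2\le\|Z\|_F^2\le ka^\nu. \tag{3}$$

*Proof.* First suppose $D\ge2$ or $N\le k$, so that $\nu=\lceil N/k\rceil$. For $t=(j-1)k+i$ with $1\le i\le k$, let column $t$ of $Z$ be $\sqrt{(a-1)a^{j-1}}$ times the $i$th unit vector.

Each new column multiplies one diagonal entry of the diagonal matrix $I+Z^{(t)}Z^{(t)T}$ by $a$. Hence $\|Z\|^2\le a^\nu$, and the $t$th leading minor of $I+Z^TZ$ is $a^t$. The upper Cholesky factor of $I+Z^TZ$ thus has diagonal $\sqrt a$, and we call it $\sqrt aM$. The matrix $Z^TZ$ only links indices that are congruent modulo $k$, so the same holds for $M$. Since $k\ge D$, $\Delta$ has the required zeros.

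Now suppose $D=1$ and $N>k$. Apply (F3) to $k$ numbers equal to $a^{N/(2k)}$ and $N-k$ numbers equal to $1$. Their geometric mean is $\sqrt a$. Call the resulting matrix $\sqrt aM$. Then $aM^TM-I$ is positive semidefinite, of rank $k$ and of norm below $a^\nu$, so it has the form $Z^TZ$.

In both cases, taking traces gives $a(N+\|\Delta\|_F^2)=N+\|Z\|_F^2$, which completes (3). ∎

We use two consequences. First, column $t$ of a product $X\Delta$ involves only the columns of $X$ up to $t-D$. Second, let $\Gamma\in\mathbb R^{p\times k}$ and $W\in\mathbb R^{p\times N}$ be independent standard Gaussian matrices. The rows of $\Gamma Z+W$ have covariance $aM^TM$, so

$$(\Gamma Z+W)M^{-1}\ \text{ has independent }\mathcal N(0,a)\text{ entries}. \tag{4}$$

### B. The subspaces and the first $p$ samples

Fix $\vartheta\in(0,\pi/2]$ with $\sin^p\vartheta>\tau$. Choose orthonormal coordinates in blocks of sizes $p$, $p$, $k$ and $n-d_1-d_2$ such that $Qg=(g\sin\vartheta,\ g\cos\vartheta,\ 0,\ 0)$. The last block carries only noise, and we omit it. Define the $d_1$-dimensional subspaces

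$$H(\Phi,\Psi)=\{(\Phi e+\Psi z,\ e,\ z):\ e\in\mathbb R^p,\ z\in\mathbb R^k\}.$$

The rows of $[I,-\Phi,-\Psi]$ span the orthogonal complement. Hence, for $\|\Phi\|,\|\Psi\|\le1$,

$$\operatorname{corr}(H_S,H(\Phi,\Psi))=\frac{|\det(I\sin\vartheta-\Phi\cos\vartheta)|}{\det(I+\Phi\Phi^T+\Psi\Psi^T)^{1/2}}\ge\sin^p\vartheta-K(\|\Phi\|+\|\Psi\|). \tag{5}$$

Let $\Lambda$ be a large parameter. Until it is fixed, the constants $K$ do not depend on it. Put $G_0=[g_1,\dots,g_p]$ and

$$\Phi=\sin\vartheta\;G_0\,(\Lambda^2I+G_0\cos\vartheta)^{-1}.$$

Call $G_0$ *good* if $\|G_0\|,\|G_0^{-1}\|\le K_1$, and call $\Gamma$ good if $\|\Gamma\|\le K_1$. Choose $K_1$ so that each fails with probability at most $\delta/16$. For good $G_0$ and $\Lambda^2\ge2K_1$,

$$\|\Phi\|\le K\Lambda^{-2},\qquad\|\Phi^{-1}\|\le K\Lambda^2 .$$

Under $\mathcal H_1$ we always take $H_C=H(0,0)$, and the first $p$ clutter vectors are the columns of $(0,\sqrt\rho\Lambda^2I,0)$. Target plus clutter is then

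$$\sqrt\rho\,\big(G_0\sin\vartheta,\ \Lambda^2I+G_0\cos\vartheta,\ 0\big). \tag{6}$$

The columns of (6) lie in $H(\Phi,\Psi)$ for every $\Psi$. Under $\mathcal H_0$ we draw $G_0$ and $\Gamma$ from the seed, use a subspace $H(\Phi,\Psi)$, and transmit (6) as clutter. The first $p$ samples then have the same law under both hypotheses, jointly with $G_0$.

For the last $N$ samples, write $G$ for the target matrix and $W_1,W_2,W_3$ for the noise blocks.

**Truncation.** In both constructions below, the expected total clutter energy given a good $G_0$ is at most $K\Lambda^4a^\nu$. To meet Definition 1, replace $c_t$ by $0$ whenever $\|c_t\|^2>\kappa$. Under $\mathcal H_0$, also use $H(0,0)$ and zero clutter if $G_0$ or $\Gamma$ is not good. These changes respect the delay. By Markov's inequality, they alter each law by at most $\delta/4$ provided that

$$\kappa\ge K\Lambda^4a^\nu. \tag{7}$$

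It remains to bring the untruncated laws within $\delta/2$ of each other.

### C. Proof of Theorem 3(b)

Take

$$\sin^p\vartheta=\tau+\frac{1-\tau}{2m},\qquad a=1+\rho\sin^2\vartheta,\qquad\Lambda=K_0m,\qquad h=\sqrt\rho\,\Lambda,$$

where $K_0$ is a large constant. Let $\Xi$ be a further $p\times N$ standard Gaussian matrix from the seed.

*Under $\mathcal H_0$*, let $\Psi=\Gamma/\Lambda^2$. By (5), the subspace $H(\Phi,\Psi)$ has correlation at least $\tau$ when $G_0$ and $\Gamma$ are good and $K_0$ is large. Put

$$X=(\Gamma Z+W_1)M^{-1},\qquad E=-\Phi^{-1}X\Delta+h\Xi ,$$

and transmit $(\Phi E+\Gamma Z,\ E,\ \Lambda^2Z)$. These columns lie in $H(\Phi,\Psi)$. They have delay $D$, because $M^{-1}$ is upper triangular. Since $\Gamma Z+W_1=X+X\Delta$, the received block is

$$\big(X+h\Phi\Xi,\ \ -\Phi^{-1}X\Delta+h\Xi+W_2,\ \ \Lambda^2Z+W_3\big). \tag{8}$$

By (4), $X$ has independent $\mathcal N(0,a)$ entries. It is independent of $\Xi,W_2,W_3$, of $G_0$ and of the first $p$ samples.

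*Under $\mathcal H_1$*, put

$$\Xi'=\Xi+\frac{\cos\vartheta}{\Lambda}G,\qquad X'=\sqrt\rho\,G\sin\vartheta+W_1-h\Phi\Xi',$$

and transmit $(0,\ -\Phi^{-1}X'\Delta+h\Xi,\ \Lambda^2Z)$. The first $D$ columns of $X'\Delta$ vanish, so $G_0$ is available whenever it is needed, and this clutter has delay $D$. The received block is exactly (8) with $(X',\Xi')$ in place of $(X,\Xi)$.

Fix a good $G_0$. We compare the two pairs by using (F2) twice.

1. Given $(G,W_1)$, the matrix $\Xi'$ is a shift of $\Xi$. Replacing $\Xi'$ by $\Xi$ in the pair $(X',\Xi')$ costs at most $\mathbb E\|G\|_F/\Lambda\le\sqrt{pN}/\Lambda$.
2. The matrix $\sqrt\rho\,G\sin\vartheta+W_1$ has the law of $X$ and is independent of $\Xi$. Given $\Xi$, removing the shift $h\Phi\Xi$ costs on average at most $h\|\Phi\|\sqrt{pN/a}\le K\sqrt N/\Lambda$.

For large $K_0$ the two costs add up to at most $\delta/4$. Including the chance of a bad $G_0$, the untruncated laws are within $\delta/2$.

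We now check the energy. Given a good $G_0$, the columns of $X$ are independent and centered, with mean squared norm at most $Ka$. The same holds for $X'$. By (3), both $X\Delta$ and $X'\Delta$ have expected squared Frobenius norm at most $Ka^\nu$. Together with $\rho\le Ka\le Ka^\nu$ and $N\le\Lambda$, this gives the bound $K\Lambda^4a^\nu$.

Finally, $\log a\le\gamma+K/m$ and $\nu\le m$. So (7) holds when $\kappa\ge Km^4e^{\nu\gamma}$. ∎

### D. Proof of Theorem 4(b)

Take $\vartheta=\pi/2$, a large constant $\Lambda$, and $a=1+\Lambda^2\rho m$. Under $\mathcal H_1$ transmit

$$(0,\ E,\ \Lambda^2Z),\qquad E=-\sqrt\rho\,\Phi^{-1}G\Delta .$$

This is a repeater with delay $D$.

By (4), we may realize $G$ through $\sqrt a\,GM=\Gamma Z+W'$, where $\Gamma$ and $W'$ are standard Gaussian and independent of each other, of $G_0$ and of the noise. With $\Psi=\sqrt{\rho/a}\,\Gamma/\Lambda^2$, target plus clutter equals

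$$(\sqrt\rho\,G,\ E,\ \Lambda^2Z)=\big(\Phi E+\Psi\Lambda^2Z,\ E,\ \Lambda^2Z\big)+\big(\sqrt{\rho/a}\,W',\ 0,\ 0\big).$$

The first term on the right has its columns in $H(\Phi,\Psi)$. By (5), this subspace has correlation at least $\tau$ for good $G_0,\Gamma$ and large $\Lambda$. Under $\mathcal H_0$, generate that term from the seed and transmit it.

By (F2), the two laws are within $\sqrt{\rho pN/a}\le\sqrt p/\Lambda\le\delta/2$. The energy bound follows from (3) and $\rho\le a$. Since $a\le K\rho m$ and $\nu\ge1$, condition (7) holds when $\kappa\ge(K\rho m)^\nu$. ∎

## Appendix C. Proof of the Upper Bounds

### A. False alarms

By (F1), $\|W^{(t)}\|\le r_t$ for all $t$, except with probability $\sum_t\delta/(4t^2)<\delta/2$. Under $\mathcal H_0$, a maximizer $U$ in (1) for $H=H_C$ satisfies $U^TY^{(t)}=U^TW^{(t)}$. So the probability that $T_m<\tau$ ever occurs is below $\delta/2$.

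From now on assume $\mathcal H_1$. Call $U$ *feasible* if it satisfies the constraints in (2) and $|\det(U^TQ)|\ge\tau$. A miss means that a feasible $U$ exists. For such a $U$, the singular values of $U^TQ$ lie in $[\tau,1]$, and the largest is at least $\tau^{1/p}$.

Put

$$x_t=\sqrt\rho\,Qg_t+w_t,\qquad\Sigma=I+\rho QQ^T,\qquad\tilde x_t=\Sigma^{-1/2}x_t .$$

The $\tilde x_t$ are independent standard Gaussian vectors. Capital letters denote the corresponding matrices, and a subscript $J$ selects columns.

### B. Three lemmas

The first lemma says that fitting fresh Gaussian variables costs volume.

**Lemma 2.** Let $(\mathcal G_t)$ be a filtration, and let $\xi_t=\mu_t+\sigma\zeta_t$ for $1\le t\le\ell$. Assume that

- $\zeta_t$ is $\mathcal G_t$-measurable, standard normal and independent of $\mathcal G_{t-1}$;
- $\mu_t\in\mathbb R$ and $z_t\in\mathbb R^k$ are $\mathcal G_{t-1}$-measurable;
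- $\sigma,\lambda>0$ are $\mathcal G_0$-measurable.

Put $Z=[z_1,\dots,z_\ell]$ and $\mathcal L=\min_\theta\{\sum_t(\xi_t+\theta^Tz_t)^2+\|\theta\|^2\}$. With probability at least $1-\epsilon$,

$$\ell\log(\lambda\sigma^2)\le\log\det(I+ZZ^T)+\lambda\mathcal L-\sum_t\zeta_t^2+2\log(1/\epsilon).$$

*Proof.* Write $I+Z^TZ=R^TR$ with $R$ upper triangular and $R_{tt}>0$. Its leading $t\times t$ block depends only on $z_1,\dots,z_t$. Hence

$$\mathcal L=\xi^T(I+Z^TZ)^{-1}\xi=\sum_t\frac{(\xi_t-\hat\xi_t)^2}{R_{tt}^2},\qquad\prod_tR_{tt}^2=\det(I+ZZ^T),$$

where $\hat\xi_t$ and $R_{tt}$ are $\mathcal G_{t-1}$-measurable. A Gaussian integral gives

$$\mathbb E\Big[\exp\Big(\frac{\zeta_t^2}2-\frac{\lambda(\xi_t-\hat\xi_t)^2}{2R_{tt}^2}\Big)\,\Big|\,\mathcal G_{t-1}\Big]=\frac{R_{tt}}{\sigma\sqrt\lambda}.$$

Divide each exponential by its conditional mean and multiply over $t$. The product has mean one, and Markov's inequality gives the claim. ∎

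The next two lemmas show that the first few samples use up $p$ clutter directions.

**Lemma 3.** There are $\rho_1=\rho_1(n,\tau,\delta)$ and an integer $t_0\in[p,K]$, with $t_0=p$ when $\rho\ge\rho_1$, such that the following hold for $m\ge t_0$ with probability at least $1-\delta/8$.

(i) $\|G^{(t_0)}\|,\|W^{(t_0)}\|\le K$, and $\|G_J^{-1}\|\le K$ for every $p$-subset $J$ of $\{1,\dots,t_0\}$.

(ii) For each feasible $U$, there is such a $J$ for which all singular values of $U^TC_J$ lie in $[\sqrt\rho/K,\ K\sqrt\rho]$.

*Proof.* Once $t_0$ is fixed, (i) holds with probability $1-\delta/16$ for a suitable $K$. We have

$$U^TC^{(t_0)}=U^TY^{(t_0)}-U^TW^{(t_0)}-\sqrt\rho\,U^TQG^{(t_0)},$$

and this gives the upper bound in (ii). For $t_0=p$, it also shows that the least singular value is at least $\sqrt\rho\,\tau/K-r_p-K$. This proves (ii) for $\rho$ above some $\rho_1$.

For $\rho_0\le\rho<\rho_1$, choose a constant $t_0$ with

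$$\sqrt{1+\rho_0\tau^2}\,\Big(\sqrt{t_0}-\sqrt n-\sqrt{2\log(16/\delta)}\Big)\ge r_{t_0}+1 .$$

This is possible because $r_t/\sqrt t\to1$. Every unit $u\in\operatorname{span}U$ has $\|\Sigma^{1/2}u\|^2\ge1+\rho_0\tau^2$. So, by (F1) for $\tilde X^{(t_0)}$, with probability $1-\delta/16$ all such $u$ satisfy $\|u^TX^{(t_0)}\|\ge r_{t_0}+1$, and hence $\|u^TC^{(t_0)}\|\ge1$.

By the Cauchy–Binet formula, some $J$ has $|\det(U^TC_J)|\ge\binom{t_0}{p}^{-1/2}$. Together with the upper bound and $\rho<\rho_1$, this proves (ii). ∎

**Lemma 4.** Let $k\ge0$ and $m>t_0$. There is a deterministic set of at most $Km^{2n}$ indices with the following property. Each index carries

- an $\mathcal F_{t_0}$-measurable vector $q'\in\mathbb R^n$;
- for $t_0<t\le m$, $\mathcal F_{\max(t_0,\,t-D)}$-measurable $\mu_t\in\mathbb R$ and $z_t\in\mathbb R^k$ with $\|z_t\|\le\|c_t\|$.

On the event of Lemma 3, for every feasible $U$ there are an index, a vector $q\in\operatorname{span}U$ and a vector $\theta\in\mathbb R^k$ such that

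$$q^Tc_t=\mu_t+\theta^Tz_t\quad(t_0<t\le m),\qquad\|\theta\|\le\|q\|, \tag{9}$$

$$1/K\le\|q\|\le K,\qquad\|Q^Tq\|\ge\max(\tau,\ \tau^{1/p}-K/m)\,\|q\|, \tag{10}$$

$$\|\Sigma^{1/2}(q-q')\|\le\tau\|q\|/(2m). \tag{11}$$

*Proof.* An index is a triple $(J,\beta,e)$. Here $J$ is as in Lemma 3, $\beta$ lies in a $1/m$-net of the unit sphere of $\mathbb R^p$, and $e$ lies in a $1/(K_2m)$-net of the ball of radius $K_2$ in $\mathbb R^n$. The constant $K_2$ is chosen below.

If $C_J$ or $G_J$ has rank below $p$, set $q',\mu_t,z_t$ to zero. Otherwise let $B_J\in\mathbb R^{n\times k}$ be an $\mathcal F_{t_0}$-measurable orthonormal basis of the orthogonal complement of $\operatorname{span}C_J$ in $H_C$. With $C_J^+$ the pseudoinverse, put

$$\mu_t=\sqrt\rho\,\beta^TC_J^+c_t,\qquad z_t=B_J^Tc_t,\qquad q'=q_0+\Sigma^{-1/2}e,\qquad q_0=-QG_J^{-T}\beta .$$

Given a feasible $U$, take $J$ from Lemma 3 and let $A=U^TC_J$. Let $v$ be a unit vector with $\|Q^TUv\|\ge\tau^{1/p}$. Choose $\beta$ within $1/m$ of $A^Tv/\|A^Tv\|$, and set

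$$q=\sqrt\rho\,UA^{-T}\beta,\qquad\theta=B_J^Tq .$$

Then $q^TC_J=\sqrt\rho\,\beta^T$. Since $c_t=C_JC_J^+c_t+B_Jz_t$, we obtain (9).

By Lemma 3(ii), $\|q\|\in[1/K,K]$, and $q$ is within $K/m$ of a multiple of $Uv$. As $q\in\operatorname{span}U$, we obtain (10).

Feasibility gives $\|q^TY_J\|\le K$, while

$$q^TY_J=\sqrt\rho\,(q^TQG_J+\beta^T)+q^TW_J .$$

By Lemma 3(i), $\sqrt\rho\,\|Q^T(q-q_0)\|\le K$ and $\|q-q_0\|\le K$. Hence $\|\Sigma^{1/2}(q-q_0)\|\le K$, with a constant that does not depend on $\rho$. For $K_2$ large enough, some $e$ in the net gives (11). ∎

The term $\mu_t$ can be arbitrarily large, but it involves no parameter other than the index. Only the $k$ coordinates of $z_t$ remain available for fitting.

### C. Proof of Theorem 3(a)

If $p<m\le t_0$, then $\rho<\rho_1$ and $N\gamma\le K$, so the hypothesis fails for large $K$. Assume therefore that $m>t_0$, and put $\ell=m-t_0$.

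By (F1), with probability $1-\delta/8$,

$$\|\tilde X^{(m)}\|\le K\sqrt m,\qquad\sum_{t_0<t\le m}(u^T\tilde x_t)^2\ge m-K\sqrt m\quad\text{for all unit }u. \tag{12}$$

For each index with $q'\ne0$, apply Lemma 2 to

$$\xi_t=q'^Tx_t+\mu_t\quad(t_0<t\le m),\qquad\sigma=\|\Sigma^{1/2}q'\|,\qquad\lambda=\|q'\|^{-2}.$$

Take $\epsilon=\delta/(Km^{2n})$, so that the conclusion holds for all indices with probability $1-\delta/8$.

Suppose that these events and that of Lemma 3 hold, and that a feasible $U$ exists. Take the index, $q$ and $\theta$ from Lemma 4. By (9),

$$\xi_t+\theta^Tz_t=q^Ty_t+(q'-q)^Tx_t .$$

Feasibility, (11) and (12) therefore give

$$\sum_t(\xi_t+\theta^Tz_t)^2\le\big(\|q\|r_m+K/\sqrt m\big)^2. \tag{13}$$

We now bound each term in Lemma 2.

- By (11), $\|q\|/\|q'\|\le1+K/m$. With (10) and (13), this yields $\lambda\mathcal L\le m+K\sqrt{m\log m}$.
- By (12), $\sum_t\zeta_t^2\ge m-K\sqrt m$.
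- The power limit gives $\det(I+ZZ^T)\le(1+m\kappa)^k$.
- The function $u\mapsto\log(1+\rho u^2)$ has derivative at most $2/\tau$ on $[\tau,1]$. So (10) and (11) give $\log(\lambda\sigma^2)\ge\gamma-K/m$.

The terms of order $m$ cancel, and Lemma 2 gives

$$(m-t_0)\gamma\le k\log\kappa+K\sqrt{m\log m}.$$

Also $(t_0-p)\gamma\le K$, because $t_0>p$ only when $\rho<\rho_1$. This contradicts the hypothesis once its constant is large enough. So the miss probability is at most $3\delta/8$. ∎

### D. Proof of Theorem 4(a)

As before we may assume $m>t_0$. For a repeater, $F=\sqrt\rho\,QG^{(m)}+C^{(m)}$ is independent of $W=W^{(m)}$. Let $P$ project onto the row space of $F$, whose dimension is at most $n$. By (F1), with probability $1-\delta/8$,

$$\|WP\|\le K,\qquad\|G^{(m)}\|\le K\sqrt m,\qquad\|u^TW\|^2\ge m-K\sqrt m\quad\text{for all unit }u .$$

For a feasible $U$ and a unit $u\in\operatorname{span}U$, it follows that

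$$r_m^2\ge\|u^TF+u^TW\|^2\ge\|u^TF\|^2-2K\|u^TF\|+m-K\sqrt m .$$

Hence $\|u^TF\|^2\le K\sqrt{m\log m}$.

Repeat the previous proof, for the indices with $Q^Tq'\neq0$, using

$$\xi_t=\sqrt\rho\,q'^TQg_t+\mu_t,\qquad\sigma=\sqrt\rho\,\|Q^Tq'\|,\qquad\lambda=\sqrt{m/\log m}.$$

Now $\xi_t+\theta^Tz_t$ is the $t$th entry of $q^TF+\sqrt\rho\,(q'-q)^TQG^{(m)}$. By (10) and (11), $\mathcal L\le K\sqrt{m\log m}$ and $\sigma^2\ge\rho/K$. Lemma 2 gives

$$(m-t_0)\log\big(\rho\sqrt{m/\log m}\big)\le k\log\kappa+Km .$$

Replacing $t_0$ by $p$ changes the left side by at most $Km$, and $m\le(p+1)N$. This contradicts the hypothesis once its constant is large enough. ∎

## Appendix D. Proof of Theorem 2 and Corollary 1

### A. Proof of Theorem 2

Part (b) follows from Theorem 4(b) and monotonicity in $m$. For part (a), let $m=d_1+1$.

*The case $k<0$.* Here $m\le p$, and $C^{(m)}$ annihilates some unit vector $v$. With probability $1-\delta/2$, the least singular value of $G^{(m)}$ is at least $1/K$ and $\|W^{(m)}\|\le K$. Any feasible $U$ would then satisfy

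$$r_m\ge\|U^TY^{(m)}v\|\ge\sqrt\rho\,\tau/K-K,$$

which is impossible for large $\rho$.

*The case $0\le k<D$.* Take $\rho\ge\rho_1$, so that $t_0=p$ and $m=p+k+1$. For $p<t\le m$ we have $t-D\le p$. So all $\mu_t$ and $z_t$ in Lemma 4 are $\mathcal F_p$-measurable.

For each index, choose an $\mathcal F_p$-measurable unit vector $(v_t)\in\mathbb R^{k+1}$ with $\sum_tv_tz_t=0$, and let $\xi_t=q'^Tx_t+\mu_t$. Given $\mathcal F_p$, the sum $\sum_tv_t\xi_t$ is Gaussian with variance $\sigma^2=q'^T\Sigma q'$.

Suppose a feasible $U$ exists, and that (12) and the event of Lemma 3 hold. By (10), (11) and (13), some index has

$$\sigma^2\ge\rho/K\qquad\text{and}\qquad\Big|\sum_tv_t\xi_t\Big|\le K .$$

For each index this has probability at most $K/\sqrt\rho$, and there are at most $K$ indices. The miss probability is thus at most $\delta/4+K/\sqrt\rho$, which is below $\delta/2$ for large $\rho$. Neither case used the power limit.

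*Failure with $d_1$ samples.* Under $\mathcal H_1$, take $H_C\perp H_S$ with orthonormal basis $e_1,\dots,e_{d_1}$, and let $c_t=\sqrt{\kappa/2}\,e_t$. As $\kappa\to\infty$, with probability tending to one, the vectors $c_t+s_t$ have squared norm at most $\kappa$ and span a $d_1$-dimensional subspace of correlation at least $\tau$. Under $\mathcal H_0$ they can therefore be drawn from the seed and sent as clutter. ∎

### B. Proof of Corollary 1

For (i), use $k\nu\le N+k$ and solve the conditions of Theorems 3 and 4 for $m$.

For (ii), note that $\gamma=\log\rho+O(1)$. If $N=\lceil k\alpha\rceil$, then $N>k\alpha$, and Theorem 3(a) applies for large $\rho$. If $N=\lfloor k\alpha\rfloor$, then $N\ge k$ and $\nu=N/k<\alpha$, and Theorem 4(b) applies for large $\rho$. Since $m^*_{\rm rep}\le m^*$, both equal $d_2+\lceil k\alpha\rceil$. ∎

## References

[1] H. Shi, H. Zhang and X. Wang, "A volume correlation subspace detector for signals buried in unknown clutter," arXiv:1503.05358, 2015. See also "The volume-correlation subspace detector," arXiv:1406.1286.

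[2] L. L. Scharf and B. Friedlander, "Matched subspace detectors," *IEEE Trans. Signal Process.*, vol. 42, 1994.

[3] P. Schniter and E. Byrne, "Adaptive detection of structured signals in low-rank interference," arXiv:1808.05650, 2018.

[4] T.-J. Shan and T. Kailath, "Adaptive beamforming for coherent signals and interference," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 33, 1985.

[5] B. K. Dey, S. Jaggi, M. Langberg and A. D. Sarwate, "Coding against delayed adversaries," in *Proc. IEEE ISIT*, 2010.

[6] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, 1982.

[7] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Proc. NIPS*, 2011.

[8] T. Lattimore, "A lower bound for linear and kernel regression with adaptive covariates," in *Proc. COLT*, 2023.

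[9] F. Chen, J. Qian, A. Rakhlin and N. Zhivotovskiy, "Self-normalized martingales and uniform regret bounds for linear regression," arXiv:2605.01628, 2026.

[10] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, I," *IEEE Trans. Inf. Theory*, vol. 12, 1966.

[11] N. Elia, "When Bode meets Shannon: control-oriented feedback communication schemes," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[12] Y. Jiang, W. W. Hager and J. Li, "The geometric mean decomposition," *Linear Algebra Appl.*, vol. 396, 2005.

[13] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001, Theorem II.13.
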